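\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Win}{\mathcal{W}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Safety, Reach-Avoid and Parity Differential Games\\ Based on Signed Lipschitz Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xue, Wang, Zhan, Fr\"anzle and Feng described the robust controlled invariant sets of an infinite-horizon differential game as zero sets of solutions to discounted Hamilton-Jacobi equations. These solutions vanish on the whole safe set, so an approximation of them cannot certify a safe state, and for small discounts they need not be Lipschitz. For games with Lipschitz data and a compact state constraint, we give a Hamilton-Jacobi equation with one additional variable $\eps$ that has a unique bounded continuous viscosity solution. The solution is Lipschitz in the state. At $\eps=0$ it is nonpositive exactly on the robust controlled invariant set, and negative exactly where safety survives a small perturbation of the dynamics and the constraint. It is approximated there by an equation in the state alone, with discount $\lambda$ and a priori error $O(\lambda^{1/(n+1)})$ in dimension $n$. This exponent is optimal over the class of games considered. The same construction covers reach-avoid, B\"uchi, parity and long-run average objectives, for which the sign of the solution determines the winner wherever it is nonzero. No convexity, controllability or Isaacs condition is assumed.
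\end{abstract}
\begin{IEEEkeywords}
Differential Games; Hamilton-Jacobi Equation; Invariant Sets; Parity Objectives; Vanishing Discount
\end{IEEEkeywords}

\section{Introduction}
\label{intro}
In a safety game the ego player tries to keep the state of a system in a compact set $\mathcal X=\{h\le 0\}\subset\R^n$ forever, and an opponent tries to drive it out. Hamilton-Jacobi reachability analysis seeks to read the winning states from the solution of a partial differential equation. Over a finite horizon the value function is Lipschitz, is the only solution of its equation, and has a sign that identifies the winner \cite{mitchell,margellos,fisac15}; see \cite{hirsch} for the care needed on the zero level. Over the infinite horizon these properties are hard to obtain together.

Xue, Wang, Zhan, Fr\"anzle and Feng \cite{xue} obtained uniqueness by discounting. They identified the lower and upper robust controlled invariant sets $\mathcal R^\pm$ with the zero sets of the bounded solutions of
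\begin{equation}
\label{old}
\min\{\lambda V-H^\pm(x,\nabla V),\;V-h(x)\}=0,\qquad\lambda>0,
\end{equation}
where $H^\pm$ are the Hamiltonians of the game. These solutions are nonnegative, so an arbitrarily small error can erase their zero sets. The Lipschitz continuity asserted in \cite{xue} for every $\lambda$ also fails for small $\lambda$ (Example~\ref{ex1}). Later work extends the discounted formulation to reach and reach-avoid problems \cite{li22,ligong,elhajj}. In \cite{li22,ligong}, Lipschitz continuity is proved when the discount dominates the Lipschitz constant of the dynamics. The formulations of \cite{akametalu,fisac19} take both signs but do not recover the safe set exactly, and the error estimate of \cite{akametalu} needs a bound on the time at which an optimal trajectory comes closest to failure. Theiler and Kantaros \cite{theiler} recently showed that in discrete time such a trade-off is forced: a stationary contractive backup that is sound on every system has only nonnegative fixed points. More complex tasks have been approached by decomposing value functions into simpler ones \cite{so,hirschdec}. We know of no well-posed Hamilton-Jacobi equation for continuous-time games with parity objectives.

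In this paper we keep the uniqueness and exactness in \cite{xue} and add Lipschitz continuity, a sign and an error bound. For the safety game our equation is
\begin{equation}
\label{new}
\min\big\{\gamma V\|\nabla_xV\|+|\eps|^{n+1}(V+1)-H^\pm(x,\nabla_xV),\;V-h(x)\big\}=0
\quad\text{on }\R^n\times(-\tfrac12,\tfrac12),
\end{equation}
where $\gamma>0$ is arbitrary. The hypotheses are those of \cite{xue}, after a truncation that leaves $\mathcal R^\pm$ unchanged. We prove that \eqref{new} has exactly one bounded continuous solution $V^\pm(x,\eps)$, that this solution is Lipschitz in $x$, and that
\[
\mathcal R^\pm=\{V^\pm(\cdot,0)\le0\},\qquad |V^\pm(x,\eps)-V^\pm(x,0)|\le C|\eps|,
\]
with an explicit $C$. Where $V^\pm(\cdot,0)$ is negative, its magnitude measures the perturbations that the ego player can withstand. Solving \eqref{new} for a single $\eps\neq0$ therefore gives certified inner and outer approximations of $\mathcal R^\pm$. The variable $\eps$ enters only as a parameter, and the main work is to show that a solution continuous at $\eps=0$ exists. Such vanishing discount limits can fail for general nonconvex Hamiltonians \cite{ziliotto}. The exponent $n+1$ is optimal (Example~\ref{ex2}). For $n\ge2$, no continuous first-order equation in $x$ alone, built from the pointwise values of the data, has all these properties (Proposition~\ref{nogo}).

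Theorem~\ref{main} is proved for a larger class of objectives, which combine a state constraint, a target, a parity condition with any number of priorities, and a long-run average. For these the solution determines the winner off its zero set. Theorem~\ref{safety} gives the exact statement for safety.

Several ideas are borrowed. The largest tolerable disturbance is studied under the name of resilience in \cite{aitsi,das}. That a small perturbation reduces an infinite-horizon question to a finite one goes back to \cite{franzle} and underlies robustly complete abstractions \cite{liu}. Encoding priorities by weights or discounts of different orders comes from finite games \cite{jurdzinski,dealfaro,gimbert}. Our feedback laws are a variant of extremal and proximal aiming \cite{krasovskii,clarke}. The new elements are the equation and Lemma~\ref{verify}, which turns its slowly deteriorating guarantee into one that holds forever.

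Section~\ref{Pre} defines the games. Section~\ref{HJI} contains the characterization and its proof. Section~\ref{examples} gives two examples, and Section~\ref{con} concludes.

\section{Differential Game Formulation}
\label{Pre}
We write $\|\cdot\|$ for the Euclidean norm, $r_+=\max\{r,0\}$ and $r_-=\max\{-r,0\}$. The system is
\begin{equation}
\label{system}
\dot\xi(t)=f(\xi(t),u(t),d(t)),\qquad \xi(0)=x\in\R^n.
\end{equation}
The ego player chooses a measurable input $u(\cdot)$ with values in $U$, and the opponent a measurable input $d(\cdot)$ with values in $D$. Both $U$ and $D$ are nonempty compact subsets of Euclidean spaces. The Hamiltonians are
\[
H^-(x,p)=\max_{d\in D}\min_{u\in U}p\cdot f(x,u,d),\qquad
H^+(x,p)=\min_{u\in U}\max_{d\in D}p\cdot f(x,u,d).
\]
The objective is described by a constraint function $h$, a target function $g$, functions $\ell_1,\dots,\ell_m$ with $m\ge1$, and a splitting of $\{1,\dots,m-1\}$ into two disjoint, possibly empty, sets $I$ and $I'$.

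\begin{assumption}
\label{ass}
There are constants $L\ge1$, $M\ge0$ and a closed cube $Q\subset\R^n$ such that:
\begin{enumerate}
\item $f$ is continuous, $\|f\|\le M$, and $f$ is $L$-Lipschitz in $x$;
\item $h,g,\ell_1,\dots,\ell_m:\R^n\to[-1,1]$ are $L$-Lipschitz;
\item $h\le g$ everywhere, and $h=g$ outside $Q$.
\end{enumerate}
\end{assumption}

The last condition says that the game is decided once the state leaves $Q$. For a continuous curve $\xi:[0,\infty)\to\R^n$ define
\[
P_m(\xi)=\limsup_{T\to\infty}\frac1T\int_0^T\ell_m(\xi(t))\,dt,\qquad
P_i(\xi)=\begin{cases}
\min\{\liminf_{t\to\infty}\ell_i(\xi(t)),\,P_{i+1}(\xi)\},&i\in I,\\
\max\{\limsup_{t\to\infty}\ell_i(\xi(t)),\,P_{i+1}(\xi)\},&i\in I'.
\end{cases}
\]
The ego player minimizes the undiscounted payoff
\begin{equation}
\label{J}
J(\xi)=\min\Big\{\inf_{t\ge0}\max\big\{g(\xi(t)),\max_{s\le t}h(\xi(s))\big\},\;
\max\big\{\sup_{t\ge0}h(\xi(t)),P_1(\xi)\big\}\Big\}.
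\end{equation}
Thus the ego player may reach the target safely, or stay safe forever and meet the long-run condition. The main special cases are the following.
\begin{itemize}
\item \emph{Safety:} $g\equiv1$, $m=1$, $\ell_1\equiv-1$. Then $J=\sup_th(\xi(t))$.
\item \emph{Reach-avoid:} $m=1$, $\ell_1\equiv1$. Then $J$ is the first entry of \eqref{J}.
\item \emph{Safe recurrence (B\"uchi):} $g\equiv1$, $m=2$, $I=\{1\}$, $\ell_2\equiv1$. Then $J=\max\{\sup h,\liminf\ell_1\}$.
\item \emph{Reach-avoid-stay:} $g\equiv1$, $m=2$, $I'=\{1\}$, $\ell_2\equiv-1$. Then $J=\max\{\sup h,\limsup\ell_1\}$.
\item \emph{Parity:} $\ell_m\equiv\pm1$. The regions $\{\ell_i<0\}$, $i\in I$, are good, and the regions $\{\ell_i>0\}$, $i\in I'$, are bad. Then $P_1$ is the quantitative form of the rule that the region of least index visited at arbitrarily large times decides the winner.
\end{itemize}

A \emph{non-anticipative strategy} maps inputs of one player to inputs of the other, so that inputs which agree almost everywhere on $[0,t]$ have images which agree almost everywhere on $[0,t]$. We use $\alpha$ for such strategies of the ego player and $\beta$ for those of the opponent. In the definitions below, $\xi$ is the trajectory from $x$ under the inputs named.

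\begin{definition}[\cite{xue}]
\label{ICC}
The lower and upper robust controlled invariant sets of \eqref{system} are
\begin{align*}
\mathcal R^-&=\{x\mid\forall\mu>0,\ \forall T\ge0,\ \exists\alpha,\ \forall d(\cdot):\ h(\xi(t))\le\mu\text{ on }[0,T]\},\\
\mathcal R^+&=\{x\mid\forall\mu>0,\ \forall T\ge0,\ \forall\beta,\ \exists u(\cdot):\ h(\xi(t))\le\mu\text{ on }[0,T]\}.
\end{align*}
\end{definition}

\begin{remark}
\label{trunc}
In \cite{xue}, $f$ and $h$ are only locally Lipschitz and $\mathcal X=\{h\le0\}$ is compact. This reduces to the safety case of Assumption~\ref{ass}. Take a closed ball $B$ with $\mathcal X$ in its interior. Multiply $f$ by a compactly supported Lipschitz function equal to $1$ on $B$, and replace $h$ by $\min\{1,\max\{-1,h+\dist(\cdot,B)\}\}$. Let $0\le\mu<\min\{1,\min_{\partial B}h\}$. In either game, a trajectory that starts in $\mathcal X$ and satisfies $h\le\mu$ stays in $B$, where the two systems and the two conditions $h\le\mu$ coincide. Since $\mathcal R^\pm\subseteq\mathcal X$, these sets are unchanged.
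\end{remark}

Fix $\gamma>0$. We embed \eqref{system} in a family of games indexed by $r\in\R$:
\begin{equation}
\label{sysr}
\dot\xi=f(\xi,u,d)+\gamma r_+a+\gamma r_-b,\qquad\|a\|\le1,\quad\|b\|\le1.
\end{equation}
The ego player now chooses $(u,a)$ and the opponent $(d,b)$, and strategies act on these pairs. A positive $r$ helps the ego player, a negative $r$ helps the opponent, and $r=0$ is the original game.

\begin{definition}
\label{margin}
The lower and upper winning sets of \eqref{sysr} at level $r$ are
\[
\Win_r^-=\{x\mid\exists\alpha,\ \forall(d,b):\ J(\xi)\le r\},\qquad
\Win_r^+=\{x\mid\forall\beta,\ \exists(u,a):\ J(\xi)\le r\}.
\]
The signed value functions are $W^\pm(x)=\inf\{r\mid x\in\Win^\pm_r\}$.
\end{definition}

\section{Characterization of $\Win_r^\pm$ and $\mathcal R^\pm$ Using HJI}
\label{HJI}
Assumption~\ref{ass} is in force throughout. We use the constants
\begin{equation}
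\label{const}
\Lambda=L\max\{1,1/\gamma\},\qquad S=M+\gamma+4,\qquad C=4+3\sqrt{LS}+8\Lambda\diam Q,
\end{equation}
none of which depends on $m$. For $|\eps|<\frac12$ let $w_i=|\eps|^{(n+2)i-1}$ and
\begin{align*}
G_\eps(x,v)&=\sum_{i\in I}w_i\,(v-\ell_i(x))_+-\sum_{i\in I'}w_i\,(\ell_i(x)-v)_++w_m\,(v-\ell_m(x)),\\
F_\eps(x,v,p)&=\gamma v\|p\|+G_\eps(x,v)-H(x,p).
\end{align*}
The term of index $i$ in $G_\eps$ is a nondecreasing function of $v-\ell_i(x)$. Since $w_{i+1}\le w_i/8$, for $|v|\le1$ the terms of index at least $i$ sum to at most $3w_i$. The equation we study is
\begin{equation}
\label{HJ}
\max\big\{\min\{F_\eps(x,V,\nabla_xV),\,V-h(x)\},\;V-g(x)\big\}=0,
\end{equation}
with $H=H^-$ or $H=H^+$. We read it either on $\R^n\times(-\frac12,\frac12)$, or on $\R^n$ for a fixed $\eps$. In the latter case we call it the \emph{slice equation}.

\begin{definition}[\cite{bardi,cil}]
An upper semicontinuous function $V$ is a viscosity subsolution if the left side of the equation, with the gradient of $\varphi$ in place of that of $V$, is at most $0$ at every local maximum of $V-\varphi$, for every $C^1$ function $\varphi$. A lower semicontinuous function is a supersolution if the opposite inequality holds at local minima. A solution is both.
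\end{definition}

Since $h\le g$, the two conditions for \eqref{HJ} read
\begin{equation}
\label{subsuper}
\text{sub: }V\le g\text{ and }(V\le h\text{ or }F_\eps\le0);\qquad
\text{super: }V\ge h\text{ and }(V\ge g\text{ or }F_\eps\ge0).
\end{equation}
In Lemmas~\ref{slice}--\ref{verify} the Hamiltonian may be any continuous function satisfying
\begin{equation}
\label{HL}
|H(x,p)-H(y,p)|\le L\|x-y\|\,\|p\|.
\end{equation}
We begin with the slice equation for $\eps>0$, where standard arguments apply.

\begin{lemma}
\label{slice}
Let $0<\eps<\frac12$.
\begin{enumerate}
\item Every bounded subsolution of the slice equation lies below every bounded supersolution. There is a unique bounded solution $V_\eps$, and $h\le V_\eps\le g$.
\item Consider a second set of data, with the same $m$, $I$ and $\gamma$, such that $\tilde H\le H+\gamma c\|p\|$, $\tilde h\le h+c$, $\tilde g\le g+c$ and $\tilde\ell_i\le\ell_i+c$ for a constant $c$. Then $\tilde V_\eps\le V_\eps+c$.
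\item $V_\eps$ is $\Lambda$-Lipschitz, and $\eps\mapsto V_\eps$ is continuous on $(0,\frac12)$ in the supremum norm.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $V_1$ be a bounded subsolution and $V_2$ a bounded supersolution. For any $x$, a maximizer $y_\sigma$ of $V_1(y)-\|y-x\|^2/\sigma$ satisfies $V_1(x)\le V_1(y_\sigma)\le g(y_\sigma)$, and $y_\sigma\to x$ as $\sigma\downarrow0$. Hence $V_1\le g$, and likewise $V_2\ge h$.

Suppose $\nu=\sup(V_1-V_2)>0$, and let
\[
\Phi(x,y)=V_1(x)-V_2(y)-\frac{\|x-y\|^2}{2\sigma}.
\]
If $\Phi(x,y)>\nu/2$, then $\|x-y\|=O(\sqrt\sigma)$. For small $\sigma$ this forces $x\in Q$, since otherwise $\Phi(x,y)\le h(x)-h(y)$. So $\Phi$ attains its maximum at some $(x,y)$, and $V_1(x)-V_2(y)\ge\nu$ there. Moreover $\|x-y\|^2/\sigma\to0$ as $\sigma\downarrow0$ \cite[Lemma~3.1]{cil}. If $V_1(x)\le h(x)$ or $V_2(y)\ge g(y)$, then $\nu\le L\|x-y\|$, which is false for small $\sigma$. Therefore, with $p=(x-y)/\sigma$,
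\[
0\ge F_\eps(x,V_1(x),p)-F_\eps(y,V_2(y),p)\ge w_m\nu-L\|x-y\|\sum_iw_i-L\frac{\|x-y\|^2}{\sigma}.
\]
Letting $\sigma\downarrow0$ gives a contradiction.

The constants $-1$ and $1$ are a subsolution and a supersolution. Perron's method \cite{ishii} gives a function between them whose upper semicontinuous envelope is a subsolution and whose lower semicontinuous envelope is a supersolution. By comparison it is continuous and is the only bounded solution.

2. We have $\tilde F_\eps(x,v+c,p)\ge F_\eps(x,v,p)$. By \eqref{subsuper}, $V_\eps+c$ is a supersolution for the second set of data.

3. The data translated by a vector $z$ satisfy part 2 with $c=\Lambda\|z\|$, so $V_\eps(\cdot+z)\le V_\eps+\Lambda\|z\|$. For the second claim, let $\omega$ be the supremum of $|G_\eps-G_{\eps'}|$ on $\R^n\times[-1,1]$. Then $V_\eps+\omega/w_m(\eps')$ is a supersolution for $\eps'$, and the same holds with $\eps$ and $\eps'$ exchanged. Finally $\omega\to0$ as $\eps'\to\eps$.
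\end{proof}

The two players can be treated by a single argument. Define the \emph{dual data} by
\[
\hat H(x,p)=-H(x,-p),\quad\hat h=-g,\quad\hat g=-h,\quad\hat\ell_i=-\ell_i,\quad\hat I=I',\quad\hat I'=I.
\]
They satisfy the same hypotheses with the same constants.

\begin{lemma}
\label{dual}
The solution and the payoff of the dual data satisfy $\hat V_\eps=-V_\eps$ and $J\ge-\hat J$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{subsuper} and $\hat F_\eps(x,v,p)=-F_\eps(x,-v,-p)$. Next, $-\hat P_m\le P_m$, and downward induction gives $-\hat P_1\le P_1$. Suppose $J(\xi)<c<-\hat J(\xi)$. Along $\xi$, the first inequality gives one of
\[
\text{(a) } g<c\text{ at some time }t\text{ and }h<c\text{ on }[0,t];\qquad\text{(b) }h<c\text{ always and }P_1<c.
\]
The second gives one of
\[
\text{(a$'$) } h>c\text{ at some time }t'\text{ and }g>c\text{ on }[0,t'];\qquad\text{(b$'$) }g>c\text{ always and }-\hat P_1>c.
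\]
Together, (a) and (a$'$) imply $t<t'$ and $t'<t$. The pair (b), (b$'$) contradicts $-\hat P_1\le P_1$. The two mixed pairs are plainly incompatible.
\end{proof}

We now extract a feedback law from $V_\eps$. Fix $0<\eps<\frac12$, write $V=V_\eps$ and $G=G_\eps$, and put
\[
\delta=2\eps\diam Q,\qquad\sigma=\delta/\Lambda,\qquad\eta=\eps w_m.
\]
Choose an integer $K$ so large that $\tau=1/K$ satisfies
\begin{equation}
\label{tau}
S\tau\le\delta,\qquad (S+\delta)^2\tau\le2\sigma\eta.
\end{equation}
For $0\le k\le K$ let $B_k$ be the closed ball of radius $\delta(1-k\tau)$ about the origin, and set
\[
\psi_k(z)=\frac{\dist(z,B_k)^2}{2\sigma},\qquad\Theta_k(x)=\min_{y\in\R^n}\{V(y)+\psi_k(x-y)\}.
\]
Each $\psi_k$ is $C^1$, and $-1\le\Theta_0\le\dots\le\Theta_K\le V$. Select a minimizer $y_k(x)$ and put $p_k(x)=\nabla\psi_k(x-y_k(x))$. The \emph{sampling times} are the numbers $t=j+k\tau$ with integers $j\ge0$ and $0\le k<K$. We call a curve $\xi:[0,\infty)\to\R^n$ \emph{$r$-aimed} if it is $S$-Lipschitz and, at every sampling time $t=j+k\tau$,
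\begin{equation}
\label{aim}
p\cdot(\xi(t+\tau)-x)\le\tau\big(H(x,p)-\gamma r\|p\|+L\delta\|p\|\big),\qquad\text{where }x=\xi(t),\ p=p_k(x).
\end{equation}
The next lemma shows that a small gap between $V$ and $r$ pays for the shrinking of the balls $B_k$.

\begin{lemma}
\label{step}
Let $\xi$ be $r$-aimed, let $t=j+k\tau$ be a sampling time, and let $c\le r$. Suppose $\Theta_k(\xi(t))\le c-4\Lambda\delta$ and $g(\xi(t))>c$. Then $h(\xi(s))\le c$ for $s\in[t,t+\tau]$, and
\[
\Theta_{k+1}(\xi(t+\tau))\le\Theta_k(\xi(t))+\int_t^{t+\tau}G(\xi(s),c)\,ds+\tau\eta.
\]
\end{lemma}
\begin{proof}
Write $x=\xi(t)$, $y=y_k(x)$, $p=p_k(x)$ and $e=\xi(t+\tau)-x$. With $\varphi=-\psi_k(x-\cdot)$, the function $V-\varphi$ has a minimum at $y$, and $\nabla\varphi(y)=p$. As $V$ is $\Lambda$-Lipschitz, $\|p\|\le\Lambda$. If $z$ is the projection of $x-y$ onto $B_k$, then $x-y=z+\sigma p$. Hence $\|x-y\|\le2\delta$, and $\|\xi(s)-y\|\le3\delta$ for $s\in[t,t+\tau]$.

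We have $h(y)\le V(y)\le\Theta_k(x)\le c-4\Lambda\delta$ and $\Lambda\ge L$. It follows that, for these $s$,
\begin{equation}
\label{three}
h(\xi(s))\le c,\qquad g(y)>V(y),\qquad G(y,V(y))\le G(\xi(s),c).
\end{equation}
The last inequality holds because $V(y)-\ell_i(y)\le c-\ell_i(\xi(s))$ for each $i$. Since $V(y)<g(y)$, the supersolution condition gives $H(y,p)\le\gamma V(y)\|p\|+G(y,V(y))$. Using \eqref{HL}, $c\le r$ and $\gamma\Lambda\ge L$, we obtain
\[
H(x,p)\le(\gamma r-2L\delta)\|p\|+G(y,V(y)).
\]
By \eqref{aim}, $p\cdot e\le\tau G(y,V(y))-\tau L\delta\|p\|$. Choose $z'\in B_{k+1}$ with $\|z-z'\|\le\delta\tau$. Then
\[
\Theta_{k+1}(x+e)\le V(y)+\frac{\|\sigma p+e+z-z'\|^2}{2\sigma}
\le\Theta_k(x)+p\cdot e+\delta\tau\|p\|+\frac{(S+\delta)^2\tau^2}{2\sigma}.
\]
The claim follows from $L\ge1$, \eqref{tau} and \eqref{three}.
\end{proof}

Lemma~\ref{step} lets $\Theta$ grow at a rate of order $w_1$, so by itself it gives safety only for a finite time. However, at each integer time the ball is reset from $B_K=\{0\}$ to $B_0$. We show that this cancels the growth accumulated along any loop of the trajectory.

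\begin{lemma}
\label{verify}
Let $\xi$ be $r$-aimed, let $x_0=\xi(0)$, and suppose $V(x_0)+C\eps\le r\le1$. Then
\[
J(\xi)\le V(x_0)+C\eps.
\]
If in addition $m=1$ and $\ell_1\equiv1$, then $g(\xi(t))\le V(x_0)+C\eps$ for some $t\le\eps^{-n}$.
\end{lemma}
\begin{proof}
Put
\[
c=V(x_0)+4\eps+4\Lambda\delta,\qquad c'=c+3\sqrt{LS}\,\eps=V(x_0)+C\eps,
\]
so that $-1\le c<c'\le r\le1$. Let $\theta=\inf\{t\ge0\mid g(\xi(t))\le c\}\in[0,\infty]$. Partition $Q$ into $N=\lfloor1/\eps\rfloor^n\le\eps^{-n}$ cells of diameter at most $\delta$. For a cell $q$ let $\Psi(q)=\inf_q\Theta_K\in[-1,1]$. If $x,x'\in q$, then $\psi_0(x-y)\le\psi_K(x'-y)$ for all $y$. Therefore
\begin{equation}
\label{reset}
\Theta_0(x)\le\Psi(q)\le\Theta_K(x)\qquad\text{for }x\in q.
\end{equation}
We shall use the following fact twice. Erasing the loops of a finite sequence of cells leaves a sequence with the same endpoints and at most $N-1$ transitions, each of which occurs in the original sequence.

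\textbf{1.} \emph{At each sampling time $t=j+k\tau<\theta$ we have $\Theta_k(\xi(t))\le V(x_0)+4\eps$.}

This holds at $t=0$. Write a later sampling time $t<\theta$ as $j+k\tau$, now with $1\le k\le K$, and assume the claim at all earlier sampling times. Lemma~\ref{step} applies at each of them. In particular $h\le c<g$ at these times, so the state lies in $Q$. For $0\le i\le j$ let $q_i$ be the cell of $\xi(i)$. Since $G(\cdot,c)\le3w_1$ and $\eta\le w_1$, each step raises $\Theta$ by at most $4w_1\tau$. With \eqref{reset} this gives, for $i<j$,
\[
\Psi(q_{i+1})\le\Theta_K(\xi(i+1))\le\Theta_0(\xi(i))+4w_1\le\Psi(q_i)+4w_1.
\]
Erasing the loops of $q_0,\dots,q_j$ yields $\Psi(q_j)\le\Psi(q_0)+4(N-1)w_1$. As $\Psi(q_0)\le V(x_0)$,
\[
\Theta_k(\xi(t))\le\Psi(q_j)+4w_1\le V(x_0)+4Nw_1\le V(x_0)+4\eps.
\]
When $k=K$ we finish with $\Theta_0\le\Theta_K$. This completes the induction.

Lemma~\ref{step} thus applies at all sampling times before $\theta$. Consequently $h(\xi(t))\le c$ for $t<\theta$, and
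\begin{equation}
\label{edge}
\Psi(q_{j+1})-\Psi(q_j)\le\int_j^{j+1}G(\xi(s),c)\,ds+\eta\qquad\text{whenever }j+1<\theta.
\end{equation}
If $\theta<\infty$, then $h(\xi(\theta))\le g(\xi(\theta))\le c$, and so $J(\xi)\le c$.

\textbf{2.} \emph{If $\theta=\infty$, then $P_1(\xi)\le c'$, and hence $J(\xi)\le c'$.}

Suppose $P_1>c'$. Let $i$ be the least index in $I'$ with $\limsup_t\ell_i(\xi(t))>c'$, or $i=m$ if there is none. The recursion defining $P_1$ shows successively that $P_1,\dots,P_i>c'$, and that $\liminf_t\ell_{i'}(\xi(t))>c'$ for all $i'\in I$ with $i'<i$. Hence there is an integer $j_0$ such that all terms of $G(\xi(s),c)$ of index less than $i$ are nonpositive for $s\ge j_0$.

If $i=m$, summing \eqref{edge} gives
\[
-2\le w_m\int_{j_0}^j\big(c+\eps-\ell_m(\xi(s))\big)\,ds\qquad\text{for all integers }j\ge j_0.
\]
Thus $P_m\le c+\eps<c'$, a contradiction.

If $i<m$, then $\eta\le w_{i+1}$, and \eqref{edge} gives
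\begin{equation}
\label{edge2}
\Psi(q_{j+1})-\Psi(q_j)\le4w_{i+1}-w_i\int_j^{j+1}(\ell_i(\xi(s))-c)_+\,ds\qquad\text{for }j\ge j_0.
\end{equation}
For all large $j$ the cell $q_j$ occurs again later. Choose such a $j\ge j_0$ for which $\ell_i(\xi(t))>c'$ at some $t\in[j,j+1]$. The function $\ell_i\circ\xi$ is $LS$-Lipschitz, and $(c'-c)/(LS)\le\frac12$ because $LS\ge4$. So $[j,j+1]$ contains an interval of length $(c'-c)/(LS)$ with endpoint $t$, and the integral in \eqref{edge2} is at least
\[
\frac{(c'-c)^2}{2LS}=\frac92\eps^2.
\]
Take $j'>j$ with $q_{j'}=q_j$ and erase the loops of $q_{j+1},\dots,q_{j'}$. By \eqref{edge2}, $\Psi(q_j)-\Psi(q_{j+1})\le4(N-1)w_{i+1}$. Adding \eqref{edge2} for the chosen $j$, and using $Nw_{i+1}\le\eps^2w_i$, we get
\[
0\le4Nw_{i+1}-\tfrac92\eps^2w_i<0,
\]
again a contradiction.

\textbf{3.} Finally let $m=1$ and $\ell_1\equiv1$. The right side of \eqref{edge} is then $w_1(c+\eps-1)<0$. If $\theta>N$, the $N+1$ cells $q_0,\dots,q_N$ would be distinct. Hence $\theta\le N\le\eps^{-n}$.
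\end{proof}

We return to the game. Let $V_\eps^\pm$ be the solution of the slice equation for $H=H^\pm$.

\begin{proposition}
\label{play}
Let $0<\eps<\frac12$. For $|r|\le1$, in both the lower and the upper game \eqref{sysr}, the ego player can make the trajectory $r$-aimed, and the opponent can make it $(-r)$-aimed for the dual data. For every $r\in\R$,
\begin{equation}
\label{sandwich}
\{V^\pm_\eps\le r-C\eps\}\subseteq\Win_r^\pm\subseteq\{V_\eps^\pm\le r+C\eps\}.
\end{equation}
\end{proposition}
\begin{proof}
Let $|r|\le1$, so that all trajectories are $S$-Lipschitz. At a sampling time $t=j+k\tau$ with state $x$, the ego player takes $p=p_k(x)$ and acts on $[t,t+\tau)$ as follows. It sets $a=-p/\|p\|$, or $a=0$ if $p=0$. In the upper game it holds a constant $u$ minimizing $\max_dp\cdot f(x,u,d)$. In the lower game it lets $u(s)$ minimize $p\cdot f(x,\cdot,d(s))$, taking the lexicographically least minimizer, which is a Borel function of $d(s)$. In either case, almost everywhere on the interval,
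\[
p\cdot\dot\xi\le H^\pm(x,p)+LS\tau\|p\|-\gamma r_+\|p\|+\gamma r_-\|p\|.
\]
This gives \eqref{aim}.

The opponent takes the vector $p$ defined by the dual data and sets $b=-p/\|p\|$, or $b=0$ if $p=0$. Since
\[
\hat H^-(x,p)=\min_d\max_up\cdot f(x,u,d),\qquad\hat H^+(x,p)=\max_u\min_dp\cdot f(x,u,d),
\]
it holds a constant $d$ in the lower game and responds to $u(s)$ in the upper game. It obtains $p\cdot\dot\xi\le\hat H^\pm(x,p)+L\delta\|p\|+\gamma r\|p\|$, which gives \eqref{aim} for the dual data at level $-r$.

The two responding rules are non-anticipative strategies. Each piecewise constant rule produces an input against any given non-anticipative strategy of the other player. Indeed, the input on $[0,t)$ determines the response, and hence the state, up to time $t$, and the rule then fixes the input on $[t,t+\tau)$. The rules therefore match the quantifiers in Definition~\ref{margin} and in its negation.

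If $V_\eps^\pm(x)\le r-C\eps$, Lemma~\ref{verify} shows that the ego player obtains $J\le r$. If $V^\pm_\eps(x)>r+C\eps$, then Lemma~\ref{verify} for the dual data and Lemma~\ref{dual} show that the opponent obtains
\[
J\ge-\hat J\ge V_\eps^\pm(x)-C\eps>r.
\]
This proves \eqref{sandwich} for $|r|\le1$. For $|r|>1$ it is immediate from $|J|\le1$ and $|V_\eps^\pm|\le1$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}
\label{main}
Let Assumption~\ref{ass} hold, let $\gamma>0$, and let $\Lambda$ and $C$ be as in \eqref{const}.
\begin{enumerate}
\item Equation \eqref{HJ} with $H=H^\pm$ has a unique bounded continuous viscosity solution $V^\pm$ on $\R^n\times(-\frac12,\frac12)$. Every bounded continuous subsolution lies below every bounded continuous supersolution.
\item $V^\pm(\cdot,0)=W^\pm$, and for all $x$, $y$ and $\eps$,
\[
|V^\pm(x,\eps)-V^\pm(y,\eps)|\le\Lambda\|x-y\|,\qquad|V^\pm(x,\eps)-W^\pm(x)|\le C|\eps|.
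\]
\item For every $r\in\R$, $\{W^\pm<r\}\subseteq\Win_r^\pm\subseteq\{W^\pm\le r\}$. In particular,
\[
\{W^\pm<0\}=\bigcup_{r<0}\Win_r^\pm,\qquad\{W^\pm\le0\}=\bigcap_{r>0}\Win_r^\pm.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We drop the superscripts. By \eqref{sandwich} and Definition~\ref{margin}, $|V_\eps-W|\le C\eps$. So $W$ is $\Lambda$-Lipschitz by Lemma~\ref{slice}. If $W(x)<r$, then $V_\eps(x)\le r-C\eps$ for small $\eps$, and $x\in\Win_r$. If $x\in\Win_r$, then $W(x)\le r$ by definition. This proves part 3.

Define $V(x,\eps)=V_{|\eps|}(x)$ for $\eps\neq0$, and $V(x,0)=W(x)$. This function satisfies the estimates of part 2, and by Lemma~\ref{slice} it is bounded and continuous. Viscosity solutions are preserved when the solutions and the operators converge locally uniformly \cite{bardi,cil}, so $W$ solves the slice equation for $\eps=0$. A test function for $V$ restricts to a test function on each slice. Hence $V$ solves \eqref{HJ} on $\R^n\times(-\frac12,\frac12)$.

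Conversely, let $V_1$ be a bounded continuous subsolution on that set. Suppose $V_1(\cdot,\eps_0)-\varphi$ has a local maximum at $x_0$, which we may take to be strict. As $k\to\infty$, the functions
\[
V_1(x,\eps)-\varphi(x)-k(\eps-\eps_0)^2
\]
have local maximum points converging to $(x_0,\eps_0)$. The equation contains no derivative in $\eps$, so passing to the limit shows that $V_1(\cdot,\eps_0)$ is a subsolution of the slice equation. The same argument applies to a bounded continuous supersolution $V_2$. Lemma~\ref{slice} gives $V_1\le V_2$ for $\eps\ne0$, and continuity extends this to $\eps=0$.
\end{proof}

For the safety game the zero sublevel set is exactly the set studied in \cite{xue}. By Remark~\ref{trunc}, the next theorem covers every game considered there.

\begin{theorem}
\label{safety}
In the safety case of Assumption~\ref{ass}, $V^\pm$ is the unique bounded continuous viscosity solution of \eqref{new}, and
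\[
\mathcal R^\pm=\{x\mid V^\pm(x,0)\le0\}.
\]
Moreover, $V^\pm(x,0)<0$ if and only if, for some $s>0$, the ego player can maintain $h\le-s$ forever against an additional disturbance of norm at most $\gamma s$. In that case $-V^\pm(x,0)$ is the supremum of such $s$.
\end{theorem}
\begin{proof}
Here $g\equiv1$ and $G_\eps=|\eps|^{n+1}(v+1)$. We first check that \eqref{new} and \eqref{HJ} have the same bounded continuous solutions. By \eqref{subsuper}, $V^\pm$ is a subsolution of \eqref{new}, and a supersolution where $V^\pm<1$. A point where $V^\pm=1$ is a maximum of $V^\pm$. A test function from below has zero gradient there, and $F_\eps(x,1,0)\ge0$. So $V^\pm$ solves \eqref{new}.

Conversely, let $V$ be a bounded continuous solution of \eqref{new}. As in the proof of Theorem~\ref{main}, it solves \eqref{new} on each slice. Suppose $\sup V(\cdot,\eps)>1$ for some $\eps\neq0$. For small $\mu>0$, the function $V(x,\eps)-\mu\sqrt{1+\|x\|^2}$ has a maximum in $x$ at which $V>1\ge h$. The subsolution condition gives $2|\eps|^{n+1}\le M\mu$, which fails for small $\mu$. Thus $V\le1$, so $V$ solves \eqref{HJ} and equals $V^\pm$.

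Let $W^\pm(x)>0$, and choose $\eps>0$ with $\nu=V_\eps^\pm(x)-C\eps>0$. The dual data have $m=1$, $\hat\ell_1\equiv1$ and $\hat g=-h$. By Proposition~\ref{play} with $r=0$ and the last claim of Lemma~\ref{verify}, the opponent can force $h\ge\nu$ at some time in $[0,\eps^{-n}]$. Taking $\mu=\nu/2$ and $T=\eps^{-n}$ in Definition~\ref{ICC} shows $x\notin\mathcal R^\pm$.

Let $W^\pm(x)\le0$, so that $x\in\Win_r^\pm$ for all $r>0$. Given $\mu$ and $T$, choose $r>0$ with $r(1+L\gamma Te^{LT})\le\mu$. By Gr\"onwall's inequality, the trajectories of \eqref{system} and \eqref{sysr} with the same $u$ and $d$ differ by at most $\gamma rTe^{LT}$ on $[0,T]$. In the lower game, take a winning strategy at level $r$, set $b=0$, and discard the component $a$. In the upper game, regard a given $\beta$ as a strategy in \eqref{sysr} that ignores $a$, take a winning reply $(u,a)$, and discard $a$. In both cases $h\le\mu$ on $[0,T]$ along \eqref{system}. So $x\in\mathcal R^\pm$.

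The last two assertions follow from $V^\pm(\cdot,0)=W^\pm$ and Definition~\ref{margin}.
\end{proof}

The sign makes the characterization stable under approximation.

\begin{corollary}
\label{cert}
Let Assumption~\ref{ass} hold, let $0<\eps<\frac12$, and let $\tilde V$ be any function with $|\tilde V-V_\eps^\pm|\le e$. With $\mu=e+C\eps$,
\[
\{W^\pm<-2\mu\}\subseteq\{\tilde V<-\mu\}\subseteq\Win_0^\pm\subseteq\{W^\pm\le0\}\subseteq\{\tilde V\le\mu\}\subseteq\{W^\pm\le2\mu\}.
\]
For all but countably many $r$, the sets $\{W^\pm<r\}$, $\Win_r^\pm$ and $\{W^\pm\le r\}$ differ only within a closed set of measure zero.
\end{corollary}
\begin{proof}
We have $|\tilde V-W^\pm|\le\mu$, so the inclusions follow from Theorem~\ref{main}. The sets $\{W^\pm=r\}$ are closed and disjoint, so only countably many of them have positive measure.
\end{proof}

In the safety case $\Win_0^\pm$ are the exact controlled invariant sets $\mathcal R^{*\pm}$, whose relation to $\mathcal R^\pm$ is raised at the end of \cite{xue}. Theorems~\ref{main} and~\ref{safety} show, without convexity, that the two can differ only within $\{W^\pm=0\}$. We also obtain a quantitative form of the comparison between the lower and upper games.

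\begin{theorem}
\label{isaacs}
Under Assumption~\ref{ass},
\[
0\le W^+-W^-\le\frac1\gamma\sup_{x\in\R^n,\ \|p\|=1}\big(H^+(x,p)-H^-(x,p)\big).
\]
If a second game satisfies Assumption~\ref{ass} with the same $U$, $D$, $m$ and $I$, then
\[
|W^\pm-\tilde W^\pm|\le\max\Big\{\tfrac1\gamma\|f-\tilde f\|_\infty,\ \|h-\tilde h\|_\infty,\ \|g-\tilde g\|_\infty,\ \max_i\|\ell_i-\tilde\ell_i\|_\infty\Big\}.
\]
\end{theorem}
\begin{proof}
The Hamiltonians are positively homogeneous in $p$, with $H^-\le H^+$ and $|H^\pm-\tilde H^\pm|\le\|f-\tilde f\|_\infty\|p\|$. Apply part 2 of Lemma~\ref{slice} and let $\eps\downarrow0$.
\end{proof}

Finally we show that the additional variable cannot be removed, even for systems without inputs in a fixed cube. This is a continuous-time counterpart of the obstruction in \cite{theiler}, with a comparison principle in place of contraction.

\begin{proposition}
\label{nogo}
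Let $n\ge2$, fix the cube $Q$, and let $E$ be a continuous function. Suppose that for every safety game without inputs satisfying Assumption~\ref{ass} with this $Q$, the equation
\[
E(x,f(x),h(x),V,\nabla V)=0\quad\text{on }\R^n
\]
has the following properties:
\begin{enumerate}
\item bounded continuous subsolutions lie below bounded continuous supersolutions;
\item there is a solution $V$ whose supremum norm and Lipschitz constant are bounded in terms of $L$ and $M$;
\item $\{V\le0\}=\mathcal R$, where $\mathcal R=\mathcal R^-=\mathcal R^+$.
\end{enumerate}
Then $V\ge0$ for every such game.
\end{proposition}
\begin{proof}
Let $x_0$ be interior to $Q$, $\omega\in\R^n$ and $s\in[-1,0]$. Choose a closed ball $B$ in the interior of $Q$, with $x_0$ in its interior and with centre $z\ne x_0$ such that $x_0-z\perp\omega$. There is a skew-symmetric matrix $A$ with $A(x_0-z)=\omega$. Take an admissible $h$ with $\{h\le0\}=B$ and $h(x_0)=s$. For $0\le\mu\le1$ let
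\[
f_\mu(x)=\chi(x)\big(A(x-z)+\mu(x-z)\big),
\]
where $\chi$ is a compactly supported Lipschitz function equal to $1$ on $Q$. Let $V^\mu$ be the corresponding solution.

For $\mu>0$ we have $\mathcal R=\{z\}$, so $V^\mu\ge0$. By property 2, a subsequence of $V^\mu$ converges locally uniformly as $\mu\downarrow0$. The limit solves the equation for $\mu=0$, so it equals $V^0$ by property 1. Hence $V^0\ge0$. For $\mu=0$ we have $\mathcal R=B$, so $V^0$ vanishes near $x_0$. Thus $E(x_0,\omega,s,0,0)=0$. By continuity this holds for all $x_0\in Q$.

Now take any game with solution $V$. We claim that $\max\{V,0\}$ is a subsolution. This is clear where $V>0$. If $V(x)\le0$, then $h(x)\le0$ and $x\in Q$. A test function touching $\max\{V,0\}$ from above at $x$ has a local minimum there, so its gradient vanishes and $E=0$. Property 1 now gives $\max\{V,0\}\le V$.
\end{proof}

\section{Examples}
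\label{examples}
Both examples are safety games with $H^-=H^+$, so we omit the superscripts.

\begin{example}
\label{ex1}
\textbf{Scalar systems.} Let $h(x)=\min\{|x|-1,1\}$, and let $f(x)=\pm x$ on $[-2,2]$, extended by constants.

For $\dot x=x$ we have $\mathcal R=\{0\}$. On $[-1,1]$ the value function of \cite{xue} is
\[
\sup_{t\ge0}e^{-\lambda t}h(\xi(t))=|x|^\lambda\max_{1\le s\le2}s^{-\lambda}(s-1),
\]
which is not Lipschitz at $0$ if $\lambda<1$. In \eqref{sysr}, $\Win_r$ is empty for $r<0$ and equals $\{|x|\le\min\{\gamma r,1+r\}\}$ for $0\le r<1$. Hence
\[
W(x)=\min\big\{1,\max\{|x|/\gamma,\,|x|-1\}\big\}.
\]

For $\dot x=-x$ we have $\mathcal R=[-1,1]$, and the value function of \cite{xue} is $\max\{h,0\}$. For $-1\le r<0$, a state lies in $\Win_r$ exactly when $|x|\le1+r$ and $\gamma|r|\le1+r$. Hence
\[
W(x)=\max\{h(x),-1/(1+\gamma)\},
\]
which is negative on the interior of $\mathcal R$. In both cases the constant $1$ also solves the slice equation for $\eps=0$, so that slice alone does not determine $W$.
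\end{example}

\begin{example}
\label{ex2}
\textbf{Optimality of the exponent.} In terms of the discount $\lambda=\eps^{n+1}$, Theorem~\ref{main} gives $|V_\eps-W|\le C\lambda^{1/(n+1)}$. For each $n$, $\gamma$ and small $\lambda$ we construct a game whose error has this order, with $L$, $M$ and $Q$ independent of $\lambda$.

Let $k=\lceil(\gamma/(4\lambda))^{1/(n+1)}\rceil$, assume $k\ge2$, and put $\delta=1/(4k)$. Traverse the grid $\{0,\frac1k,\dots,1\}^n$ back and forth, visiting each node once, from the origin to another vertex of $[0,1]^n$. Call the successive edges $e_1,\dots,e_N$, so that $N\ge k^n$. Let $e_{N+1}$ be an axis-parallel ray leaving the cube from the last vertex, and let $Z$ be the union of all the $e_i$. Non-consecutive pieces are at least $4\delta$ apart. Consider
\[
\dot x=\gamma\rho(x)d,\quad\|d\|\le1,\qquad\rho(x)=(\delta-\dist(x,Z))_+,\qquad h(x)=\min\{1,\max\{-1,\|x\|_\infty-3\}\}.
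\]
Assumption~\ref{ass} holds with $L=\max\{1,\gamma\}$, $M=\gamma$ and $Q=[-4,4]^n$, and $H(x,p)=\gamma\rho(x)\|p\|$.

For $0<r<\delta$, the opponent in the upper game can cancel the input $a$ and move along $Z$ at speed $\gamma(\delta-r)$. So $0\notin\Win_r$, and $W(0)\ge\delta$ by Theorem~\ref{main}.

We next show $V_\eps(0)\le0$. Let $T(x)$ be the infimum of $\int\|\dot\zeta\|/\rho(\zeta)\,dt$ over Lipschitz curves $\zeta$ from $0$ to $x$ in $\{\rho>0\}$, with $T=\infty$ where $\rho=0$. On $\{\rho>0\}$ the function $T$ is locally Lipschitz, and the gradient $p$ of any test function satisfies $\rho\|p\|\le1$. Also $T\ge\log(\delta/\rho)$, so $T$ is continuous with values in $[0,\infty]$.

Consider such a curve ending in $\{h>0\}$. For $2\le j\le N+1$ let $t_j$ be the first time it is within distance $\delta$ of $\bigcup_{i\ge j}e_i$. At that time it is also within $\delta$ of $\bigcup_{i<j}e_i$. Its positions at $t_j$ and $t_{j+1}$ are therefore at least $2\delta$ apart. Since $\rho\le\delta$,
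\[
T\ge2(N-1)\ge k^n\ge\gamma\delta/\lambda\qquad\text{on }\{h>0\}.
\]
Put $\bar V=\max\{h,\min\{\delta,\lambda T/\gamma\}\}\ge0$. To see that $\bar V$ is a supersolution, it suffices to check
\[
\gamma(\bar V-\rho)\|p\|+\lambda(\bar V+1)\ge0
\]
at test points. This is clear where $\bar V\ge\delta$. Near a point where $\bar V<\delta$ we have $T<\gamma\delta/\lambda$, hence $h\le0$ and $\bar V=\lambda T/\gamma$. There $\gamma\rho\|p\|\le\lambda$, and the inequality holds again. By comparison $V_\eps(0)\le\bar V(0)=0$. Therefore
\[
W(0)-V_\eps(0)\ge\frac1{4k}\ge\frac18\Big(\frac{4\lambda}{\gamma}\Big)^{1/(n+1)}.
\]
\end{example}

\section{Conclusion and Future Work}
\label{con}
For Lipschitz games with a compact state constraint, the lower and upper robust controlled invariant sets are the zero sublevel sets of signed Lipschitz functions. Each is the restriction to $\eps=0$ of the unique bounded continuous solution of a Hamilton-Jacobi equation, and the other slices approximate it at a rate that is optimal in the worst case. The same equation, with further terms, handles targets, parity conditions and long-run averages.

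Several questions remain. The states with $W^\pm=0$ are not decided for the exact winning sets $\Win_0^\pm$. We have shown optimality of the weights only for safety, and those of the higher indices may be smaller than necessary. The sampling step in \eqref{tau} is very small, and we have not analysed a numerical scheme. General temporal logic objectives need memory, which suggests studying a system of equations indexed by the states of an automaton.

\begin{thebibliography}{99}
\bibitem{aitsi} Y. Ait Si, R. Das, N. Monir, S. Soudjani, P. Jagtap, and A. Saoud. Maximally resilient controllers under temporal logic specifications. arXiv:2509.01777, 2025.
\bibitem{akametalu} A. K. Akametalu, S. Ghosh, J. F. Fisac, V. Rubies-Royo, and C. J. Tomlin. A minimum discounted reward Hamilton-Jacobi formulation for computing reachable sets. \emph{IEEE Trans. Automat. Control}, 69(2):1097--1103, 2024.
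\bibitem{bardi} M. Bardi and I. Capuzzo-Dolcetta. \emph{Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations}. Birkh\"auser, 1997.
\bibitem{clarke} F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, and A. I. Subbotin. Asymptotic controllability implies feedback stabilization. \emph{IEEE Trans. Automat. Control}, 42(10):1394--1407, 1997.
\bibitem{cil} M. G. Crandall, H. Ishii, and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.}, 27(1):1--67, 1992.
\bibitem{das} R. Das, N. Monir, Y. Ait Si, A. Saoud, S. Soudjani, and P. Jagtap. Temporal logic resilience for continuous-time systems. arXiv:2604.14714, 2026.
\bibitem{dealfaro} L. de Alfaro, T. A. Henzinger, and R. Majumdar. Discounting the future in systems theory. In \emph{ICALP}, LNCS 2719, pages 1022--1037, 2003.
\bibitem{elhajj} I. El-Hajj, P. Solanki, J. van Beers, C. de Visser, and E.-J. van Kampen. Reachability-preserving Bellman operator for the discounted reach-cost value function: Uniting Hamilton-Jacobi reachability and reinforcement learning. arXiv:2607.07893, 2026.
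\bibitem{fisac15} J. F. Fisac, M. Chen, C. J. Tomlin, and S. S. Sastry. Reach-avoid problems with time-varying dynamics, targets and constraints. In \emph{HSCC}, pages 11--20, 2015.
\bibitem{fisac19} J. F. Fisac, N. F. Lugovoy, V. Rubies-Royo, S. Ghosh, and C. J. Tomlin. Bridging Hamilton-Jacobi safety analysis and reinforcement learning. In \emph{ICRA}, pages 8550--8556, 2019.
\bibitem{franzle} M. Fr\"anzle. Analysis of hybrid systems: An ounce of realism can save an infinity of states. In \emph{CSL}, LNCS 1683, 1999.
\bibitem{gimbert} H. Gimbert and W. Zielonka. Deterministic priority mean-payoff games as limits of discounted games. In \emph{ICALP}, LNCS 4052, pages 312--323, 2006.
\bibitem{hirsch} D. Hirsch, W. McEneaney, J. Fisac, C. Tomlin, and S. Herbert. An update to the level set theorems in Hamilton-Jacobi reachability analysis. arXiv:2607.17435, 2026.
\bibitem{hirschdec} D. Hirsch, W. Sharpless, and S. Herbert. Exact decomposition of value functions for two-player games in Hamilton-Jacobi reachability. arXiv:2608.27654, 2026.
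\bibitem{ishii} H. Ishii. Perron's method for Hamilton-Jacobi equations. \emph{Duke Math. J.}, 55(2):369--384, 1987.
\bibitem{jurdzinski} M. Jurdzi\'nski. Deciding the winner in parity games is in UP $\cap$ co-UP. \emph{Inform. Process. Lett.}, 68(3):119--124, 1998.
\bibitem{krasovskii} N. N. Krasovskii and A. I. Subbotin. \emph{Game-Theoretical Control Problems}. Springer, 1988.
\bibitem{ligong} B. Li, Z. Gong, and S. Herbert. Solving reach- and stabilize-avoid problems using discounted reachability. \emph{IEEE Trans. Automat. Control}, 71(11):7064--7079, 2026.
\bibitem{li22} J. Li, D. Lee, S. Sojoudi, and C. J. Tomlin. Infinite-horizon reach-avoid zero-sum games via deep reinforcement learning. arXiv:2203.10142, 2022.
\bibitem{liu} J. Liu. Robust abstractions for control synthesis: Completeness via robustness for linear-time properties. In \emph{HSCC}, 2017. See also arXiv:1803.01387.
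\bibitem{margellos} K. Margellos and J. Lygeros. Hamilton-Jacobi formulation for reach-avoid differential games. \emph{IEEE Trans. Automat. Control}, 56(8):1849--1861, 2011.
\bibitem{mitchell} I. M. Mitchell, A. M. Bayen, and C. J. Tomlin. A time-dependent Hamilton-Jacobi formulation of reachable sets for continuous dynamic games. \emph{IEEE Trans. Automat. Control}, 50(7):947--957, 2005.
\bibitem{so} O. So, W. Sharpless, S. Herbert, and C. Fan. Value functions for temporal logic: Optimal policies and safety filters. arXiv:2605.01051, 2026.
\bibitem{theiler} S. Theiler and Y. Kantaros. Pick two: Soundness, depth, and contraction in learned Hamilton-Jacobi safety values. arXiv:2612.35355, 2026.
\bibitem{xue} B. Xue, Q. Wang, N. Zhan, M. Fr\"anzle, and S. Feng. Reach-avoid differential games based on invariant generation. arXiv:1811.03215, 2018.
\bibitem{ziliotto} B. Ziliotto. Convergence of the solutions of the discounted Hamilton-Jacobi equation: A counterexample. \emph{J. Math. Pures Appl.}, 128:330--338, 2019.
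\end{thebibliography}

\end{document}
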